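# Deterministic Query Bounds for Remote-Clique: Thresholds at Ratios 2, 4, and 5

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *remote-clique* problem asks for $k$ points of an $n$-point metric space with maximum total pairwise distance. Birnbaum and Goldman showed that a greedy algorithm achieves ratio 2 in $O(kn)$ time, and that adding $d$ points per step gives ratio $(2k-2)/(k+d-2)$. We study how many distances a deterministic algorithm must read, for $2\le k\le n/2$. Attaining their ratio takes $\Theta(kn+(d-1)n^2/k)$ queries. For $k=o(n^{1/4})$, the greedy algorithm's query count is optimal among deterministic 2-approximations, including its leading constant. Every fixed ratio in $[2,4)$ takes $\Theta(kn)$ queries, every fixed ratio in $(4,5)$ takes $\Theta(n+\min\{k^2,n\sqrt k\})$, and every fixed ratio above 5 takes $O(n\log n\log k)$. The lower bounds are unconditional. The upper bounds count queries, not running time.

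**Keywords:** approximation algorithms, dispersion, query complexity, remote-clique

## 1 Introduction

### Motivation

To select a diverse set of servers, documents, or sites, we must measure how much the candidates differ. Comparing all pairs may be too expensive. The greedy algorithm, which repeatedly selects the candidate with the largest total distance to those already selected, reads at most $(k-1)n$ distances.

Birnbaum and Goldman [4] proved that this algorithm has ratio 2 and noted that it was the fastest 2-approximation known. Could another deterministic algorithm read fewer distances, perhaps at a small cost in quality? Their generalization, $d$-Greedy Augment, raises a second question. It achieves the ratio
$$\alpha_d=\frac{2k-2}{k+d-2},$$
but reads every distance as soon as $d\ge2$. How much of that additional information is necessary?

### Related Work

Ravi, Rosenkrantz, and Tayi [15] proved a ratio of 4 for a version of the greedy algorithm. Hassin, Rubinstein, and Tamir [13] obtained ratio 2 using matchings. The examples in [4] show that $\alpha_d$ is tight for $d$-Greedy Augment, but do not constrain other algorithms.

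A constant ratio below 2 is impossible in polynomial time under a planted clique assumption [5] or the Exponential Time Hypothesis [12], although there is a quasipolynomial-time approximation scheme [2]. These results do not address the cost of ratios of 2 and above.

Indyk [14] studied metric problems in the distance-query model, including the farthest-pair problem ($k=2$), where ratio 2 takes linearly many queries and any better ratio takes quadratically many. The work closest to ours in method is Chang's determination of the deterministic query tradeoff for metric 1-median [7, 8]. Query lower bounds are also known for $k$-center [3] and $k$-median [9]. We know of no earlier $\Omega(kn)$ lower bound for 2-approximating remote-clique.

### Our Results

Throughout, $2\le k\le n/2$ and $K=\binom k2$. Let $Q(n,k,\alpha)$ be the least worst-case number of distance queries made by a deterministic, adaptive $\alpha$-approximation algorithm.

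**Theorem 1.** *For all $1\le d\le k$, with absolute implied constants,*
$$Q(n,k,\alpha_d)=\Theta\big(kn+(d-1)n^2/k\big).$$

For example, when $k\approx\sqrt n$, the ratio of 2-Greedy Augment takes only $\Theta(n^{3/2})$ queries.

**Theorem 2.** *For fixed $\alpha$, with implied constants depending only on $\alpha$,*
$$Q(n,k,\alpha)=\begin{cases}\Theta(n^2)&1\le\alpha<2,\\ \Theta(kn)&2\le\alpha<4,\\ \Theta(n+\min\{k^2,n\sqrt k\})&4<\alpha<5,\\ \Omega(n)\text{ and }O(n\log n\log k)&\alpha>5.\end{cases}$$
*Moreover, $Q(n,k,4)=O(n\sqrt k)$, which is tight for $k\ge n^{2/3}$.*

When $n$ is much larger than $k$, we also find leading constants. Let $t_r(k)$ be the maximum number of edges in an $r$-partite graph on $k$ vertices, and put $\beta_r=1+t_r(k)/K$. Then $1=\beta_1<\dots<\beta_k=2$.

**Theorem 3.** *Let $n\to\infty$.*

*(a) If $k=o(n^{1/4})$, then $Q(n,k,2)=(1-o(1))(k-1)n$.*

*(b) If $k=o(n^{1/4})$, $k\to\infty$, and $\alpha\in[2,4)$ is fixed, then*
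$$Q(n,k,\alpha)=\Big(1-\sqrt{2-4/\alpha}+o(1)\Big)kn.$$

*(c) If $k$, $r<k$, and $\alpha\in(\beta_r,\beta_{r+1})$ are fixed, then $Q(n,k,\alpha)=(1+o(1))\,n^2/(2r)$.*

Part (c) applies to the example $k=4$, $d=2$ discussed in [4]. Since $3/2<\beta_2=5/3$, that guarantee requires reading all but $o(n^2)$ distances.

### Our Technique

Our main adversaries change their treatment of a vertex once it has been queried often, an idea used by Chang [7]. Here they must preserve two options at once: making the algorithm's output nearly as light as possible, and making another set heavy.

Our algorithms adapt familiar tools to a query budget. These are local search [1, 5, 6], averaging in the style of Frank and Wolfe [11], greedy matching [13], and bipartite expanders.

### Organization

Section 2 gives notation and basic facts. Section 3 describes four algorithms and counts their queries, and Section 4 bounds their ratios. Section 5 proves the lower bounds and deduces Theorems 1–3. Section 6 discusses what remains open.

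## 2 Preliminaries

### Notation

For sets $X,Y$ of vertices, possibly overlapping, let $w(X,Y)=\sum_{x\in X}\sum_{y\in Y}w(x,y)$, where $w(x,x)=0$. Write $w(x,Y)$ for $w(\{x\},Y)$. The weight of $X$ is $w(X)=w(X,X)/2$.

### Problem Definition

The input is a complete graph on a known set $V$ of $n$ vertices, with unknown nonnegative weights satisfying the triangle inequality. A query reveals one weight, and other computation is free. Let $S^*$ be a heaviest $k$-set and let $W=w(S^*)$. An algorithm has ratio $\alpha$ if it always returns a $k$-set $T$ with $W\le\alpha w(T)$.

Greedy starts with $H=\emptyset$ and, $k$ times, adds a vertex $v\notin H$ maximizing $w(v,H)$. It makes at most $(k-1)n$ queries and has ratio 2 [4, Theorem 4].

### Basic Facts

**Lemma 4.** *(a) For any nonempty set $S$ and any vertex $v$, we have $w(S)\le(|S|-1)w(v,S)$.*

*(b) For any set $S$ and vertices $x,y$, we have $|S|\,w(x,y)\le w(x,S)+w(y,S)$.*

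*(c) If $B\subseteq T$, $|B|=s\ge2$, and $|T|=k$, then $w(B)/(s-1)\le w(T)/(k-1)$.*

*Proof.* Parts (a) and (b) are sums of triangle inequalities. Applying (a) to $B$ and each $v\in T\setminus B$ gives $w(T)\ge w(B)+(k-s)w(B)/(s-1)$, which is (c). □

We also use three classical theorems.

- **Turán.** A graph with $N$ vertices and $e$ edges has an independent set of size at least $N^2/(2e+N)$.
- **Erdős–Stone [10].** An $n$-vertex graph avoiding a fixed subgraph of chromatic number $r+1\ge2$ has at most $(1-1/r+o(1))n^2/2$ edges.
- **Hall.** If every set $X$ on the left of a bipartite graph has at least $|X|-a$ neighbors, then some matching misses at most $a$ left vertices.

## 3 The Algorithms

### Block Search

The parameters are an integer $1\le r<k$ and a real $\lambda>0$. Partition $V$ into $r$ parts as evenly as possible, and query all pairs within parts. Run Greedy to obtain $T$, and query all edges incident to $T$.

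A *move* replaces $j\ge1$ vertices of $T$ by $j$ vertices outside $T$ that lie in a single part. The gain in weight of every move is known. Perform a move maximizing the gain divided by $j$, and query all edges at the inserted vertices. Repeat until no move has positive gain or at least $\lambda k$ insertions have occurred.

There are fewer than $(\lambda+1)k$ insertions, so the algorithm makes at most $n^2/(2r)+(\lambda+2)kn$ queries.

### Median Search

The parameters are integers $0\le m\le k-2$ and $L\ge1$. Put $p=k-m$. Let $H$ consist of the first $m$ vertices chosen by Greedy, and query all edges incident to $H$. For $j=1,\dots,L$:

1. Let $F_j$ consist of the $p$ vertices outside $H$ with the largest scores
$$\sigma_j(x)=(3L-2j)\,w(x,H)+p\sum_{i<j}w(x,h_i).$$
2. Query all pairs in $F_j$, choose $h_j\in F_j$ minimizing $w(h_j,F_j)$, and query all edges at $h_j$.

Finally, query all pairs in $R=H\cup F_1\cup\dots\cup F_L$ and return its heaviest $k$-subset. This takes at most $(m+L)n+L^2k^2$ queries.

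### Pivot Matching

Partition $V$ evenly into $g=\lfloor\sqrt k\rfloor$ groups. A *cell* is a union of one or two groups. There are at most $k$ cells, each of size $O(n/\sqrt k)$, and every pair of vertices lies in a cell.

Start with $T=\emptyset$. Each cell $X$ has a *pivot* $h_X\notin T$, which need not lie in $X$. Different cells have different pivots, which is possible because $n-k\ge k$. Whenever a pivot is assigned, query all edges between it and its cell.

In each of $\lfloor k/2\rfloor$ rounds, choose a cell $X$ and a vertex $x\in X\setminus(T\cup\{h_X\})$ maximizing $w(h_X,x)$. Add both $h_X$ and $x$ to $T$, and replace any pivots that entered $T$. If $k$ is odd, finish with an arbitrary new vertex.

At most $2k$ pivots are assigned, so there are $O(n\sqrt k)$ queries.

### Slot Search

Here $k$ is even, and the parameter is a fixed integer $b\ge2$. We first need a standard expander construction.

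**Lemma 5.** *There are sets $N(x)\subseteq\{1,\dots,k\}$, for $x\in V$, of size at most $\lceil b(b+2)\ln n\rceil$, such that $N(X)=\bigcup_{x\in X}N(x)$ satisfies*
$$|N(X)|\ge\min\{b|X|,\ k-k/b\}\qquad\text{for all }X\subseteq V.$$

*Proof.* Form each $N(x)$ from $\lceil b(b+2)\ln n\rceil$ independent uniform samples. A violating set $X$ of size $s\ge1$ has all its samples in a set $Y$ of size less than both $bs$ and $k-k/b$. There are at most $n^{(b+1)s}$ choices of $(X,Y)$. Each has probability at most $(1-1/b)^{sb(b+2)\ln n}\le n^{-(b+2)s}$. Finally, $\sum_{s\ge1}n^{-s}<1$. □

These sets can be found without queries. Query all edges at one vertex, and let $D$ be the largest answer. Then $D\le W$ and all weights are at most $2D$. The case $D=0$ is trivial. Otherwise, put $\theta=D/(bk^2)$.

Divide $k$ *slots* into pairs and fill them with distinct vertices. Let $T$ be the current set of occupants. Whenever $y$ enters slot $z$, query $w(x,y)$ for every $x$ with $z\in N(x)$. Write $y'$ for the occupant of the slot paired with that of $y$, and let
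$$\mu(y)=(1+1/b)\,w(y,y')+\theta.$$
While some $x\notin T$ and some $y$ occupying a slot in $N(x)$ satisfy $w(x,y)>\mu(y)$, replace $y'$ by $x$. Then return $T$.

The first replacement in a pair makes its weight exceed $\theta$, and each later one multiplies its weight by at least $1+1/b$. Each slot therefore has $O(\log k)$ successive occupants, and there are $O(n\log n\log k)$ queries.

## 4 Upper Bounds

We begin with ratios below 2.

**Lemma 6.** *Block Search returns a set of weight at least*
$$\left(\frac1{\beta_r}-e^{-\lambda}\Big(\frac1{\beta_r}-\frac12\Big)\right)W.$$

*Proof.* Let $\gamma=W/\beta_r-w(T)$. Initially, $\gamma\le(1/\beta_r-1/2)W$. We claim that whenever $\gamma>0$, some move gains at least $\gamma/k$ per inserted vertex. This suffices, because a chosen move with $j$ insertions then reduces $\gamma$ to at most $e^{-j/k}\gamma$.

Put $A=T\cap S^*$, $B=T\setminus S^*$, $C=S^*\setminus T$, and $s=|B|=|C|$. If $s=1$, a single move reaches $S^*$. Suppose $s\ge2$, and let $a=w(B)/\binom s2$. Let the nonempty intersections of $C$ with the parts be $C_i$, of sizes $s_i$.

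Replacing a uniformly random $s_i$-subset of $B$ by $C_i$ has expected gain
$$G_i=w(C_i)+w(C_i,A)+\frac{s-s_i}{s}w(C_i,B)-\frac{s_i}{s}w(B,A)-\left(\binom{s_i}2+s_i(s-s_i)\right)a.$$
By Lemma 4(b), $\sum_i\frac{s-s_i}{s}w(C_i,B)$ is at least the total weight of the edges joining different sets $C_i$. The coefficients of $a$ sum to $\binom s2$ plus the number of those edges. Hence
$$\sum_iG_i\ge W-w(T)-t_r(s)\,a.$$

Lemma 4(c) gives $a\le(k/s)\,w(T)/K$. The increments $t_r(s+1)-t_r(s)=s-\lfloor s/r\rfloor$ are nondecreasing and $t_r(0)=0$, so $t_r(s)/s\le t_r(k)/k$. Consequently,
$$\sum_iG_i\ge W-\beta_rw(T)\ge\gamma.$$
Since $\sum_is_i\le k$, the claim follows. □

To analyze Median Search, we need to know what remains available when Greedy stops early.

**Lemma 7.** *Let $H$ consist of the first $m\le k-2$ vertices chosen by Greedy. Put $p=k-m$ and let $0\le c\le1/2$. There is a $p$-set $S$ disjoint from $H$ such that*
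$$w(H)+w(H,S)+c\,w(S)\ge\left(\frac12-\Big(\frac12-c\Big)\frac{\binom p2}{K}\right)W.$$

*Proof.* For $p\le j\le k$, define $c_j=\frac12-(\frac12-c)\binom p2/\binom j2$. These numbers lie in $[0,1/2]$ and satisfy $c_p=c$ and
$$c_j=\frac1j+\frac{j-2}{j}c_{j-1}\qquad(j>p).\tag{1}$$
Start with $H=\emptyset$ and $S=S^*$. Each time Greedy adds a vertex $v$, we remove a vertex from $S$ so that $H$ and $S$ stay disjoint and
$$\Phi=w(H)+w(H,S)+c_{|S|}w(S)$$
does not decrease. Let $j=|S|$ before the step.

If $v\in S$, remove $v$. By Lemma 4(a) and (1), the change in $\Phi$ is
$$(1-c_{j-1})w(v,S)+(c_{j-1}-c_j)w(S)\ge\frac{c_{j-1}}j\,w(S)\ge0.$$
Otherwise, remove a uniformly random $x\in S$. The greedy rule gives $w(v,H)\ge w(x,H)$, so the expected change is at least
$$\frac{j-1}{j}w(v,S)+\left(\frac{j-2}{j}c_{j-1}-c_j\right)w(S).$$
This is also nonnegative by Lemma 4(a) and (1), so some $x$ works. Initially $\Phi=c_kW$, which proves the lemma. □

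The following ratios appear in both the upper and the lower bounds:
$$\rho_m=\frac{4K}{2K-\binom{k-m}{2}}.$$
They decrease from $\rho_0=4$ to $\rho_{k-1}=2$.

**Lemma 8.** *Median Search returns a set $T$ with*
$$w(T)\ge\left(\frac1{\rho_m}-\frac1{4L}-\frac3{\sqrt k}\right)W.$$

*Proof.* The claim is trivial for $k\le25$, so assume $k>25$. Let $y_x$ be the fraction of indices $j$ for which $x\in H\cup F_j$. Then $\sum_xy_x=k$, and
$$M:=\sum_{\{x,x'\}}y_xy_{x'}w(x,x')\ge w(H)+\frac1L\sum_jw(H,F_j)+\frac1{L^2}\sum_{i<j}w(F_i,F_j).$$

We first round $y$. Select each $x$ independently with probability $y_x$, obtaining $Z$ vertices. If $Z>k$, delete $Z-k$ of them uniformly at random. If $Z<k$, add vertices from $R$. Conditioned on two given vertices being selected, $Z$ has mean at most $k+2$ and variance at most $k$. Thus $\max\{Z-k,0\}$ has conditional mean at most $2+\sqrt k$, and the probability that either vertex is deleted is at most $(4+2\sqrt k)/k\le5/\sqrt k$. Therefore
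$$w(T)\ge(1-5/\sqrt k)\,M.\tag{2}$$

Next, the triangle inequality and the choice of $h_i$ give
$$p\,w(h_i,F_j)\le w(F_i,F_j)+p\,w(h_i,F_i)\le w(F_i,F_j)+2w(F_i).$$
Extend $\sigma_j$ additively to sets, and put $\Lambda=\sum_j(3L-2j)=2L^2-L$. Using $3L-2j=L+2(L-j)$, we obtain
$$\Lambda w(H)+\sum_j\sigma_j(F_j)\le L^2M+\sum_j2(L-j)\,w(H\cup F_j)\le\Lambda\max\{M,w(T)\}.$$
On the other hand, for every $p$-set $S$ disjoint from $H$, Lemma 4(a) gives
$$\sigma_j(F_j)\ge\sigma_j(S)\ge(3L-2j)\,w(H,S)+(j-1)\,w(S).$$
Hence
$$\max\{M,w(T)\}\ge w(H)+w(H,S)+c\,w(S),\qquad c=\frac{\binom L2}{\Lambda}=\frac14-\frac1{8L-4}.$$
By Lemma 7, some $S$ makes the right side at least $(1/\rho_m-1/(4L))W$. Now apply (2) and $1/\rho_m\le1/2$. □

The next proof follows the greedy matching analysis of [13], with each chosen edge within a factor 2 of the longest available one.

**Lemma 9.** *Pivot Matching has ratio at most 4.*

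*Proof.* Let $\ell_i$ be the weight of the pair added in round $i$. Any two vertices outside $T$ before that round lie in a common cell. Both are within $\ell_i$ of its pivot, so their distance is at most $2\ell_i$.

List $S^*$ in order of entry into $T$, with the vertices that never enter listed last. Those in positions $2i-1$ and later are outside $T$ before round $i$. Charging each pair to its earlier vertex gives
$$W\le\sum_i2\ell_i(2k-4i+1).$$
Each of the $k-2i$ vertices added after round $i$ has total distance at least $\ell_i$ to that round's pair. Thus $w(T)\ge\sum_i\ell_i(k-2i+1)\ge W/4$. □

For Slot Search, we map almost all of an optimal solution injectively into the output and bound the distance that its vertices move.

**Lemma 10.** *Slot Search returns $T$ with $W\le(5+O(1/b))\,w(T)+O(1/b)\,W$, where the implied constants are absolute.*

*Proof.* Identify slots with their final occupants. At termination, $w(x,y)\le\mu(y)$ whenever $x\notin T$ and $y\in N(x)$. Applying Lemma 4(b) to each $y,y'$ and the set $T$ gives
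$$Y:=k\sum_{y\in T}\mu(y)\le4(1+1/b)\,w(T)+W/b.\tag{3}$$

Put $C=S^*\setminus T$ and $B=T\setminus S^*$. Every $X\subseteq C$ has $|N(X)\cap B|\ge|X|-k/b$. This is trivial if $|X|\le k/b$. Otherwise, it holds because $N(X)$ misses at most $k/b$ slots and $|B|=|C|$.

Hall's theorem therefore matches $C\setminus E$ into $B$, for some $E\subseteq C$ with $|E|\le k/b$. Extend the matching by the identity on $S^*\cap T$. This gives an injection $\pi:S^*\setminus E\to T$ with $w(x,\pi(x))\le\mu(\pi(x))$. By the triangle inequality,
$$w(S^*\setminus E)\le w(T)+Y.\tag{4}$$

It remains to bound the edges meeting $E$. Every $X\subseteq E$ satisfies $|N(X)|\ge(b-1)|X|$. Hall's theorem, applied to $b-1$ copies of each vertex, assigns each $x\in E$ a set of $b-1$ members of $N(x)$, with these sets disjoint.

Whenever $w(x,y)\le\mu(y)$, we have $w(x,T)\le k\mu(y)+w(y,T)$. The right side sums over $y\in T$ to $Z:=Y+2w(T)$. Our two assignments thus give
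$$w(S^*\setminus E,T)\le Z,\qquad w(E,T)\le\frac Z{b-1}.$$
By Lemma 4(b), the edges of $S^*$ meeting $E$ have total weight at most
$$w(E,T)+\frac{|E|}{k}\,w(S^*\setminus E,T)\le\frac{2Z}{b-1}.$$
Add this to (4) and substitute (3). □

## 5 Lower Bounds

In each proof, an adversary answers $q$ queries, receives the output $T$, and completes its answers to a metric. A deterministic algorithm returns the same $T$ on that metric. We assume that no query is repeated.

Let $U=V\setminus T$. Since $|U|\ge n/2\ge k$, we have $\binom{|U|}2\ge n^2/16$, and $W/K$ is at least the average weight in $U$. In particular,
$$\text{if all but at most }3\eta n^2\text{ pairs in }U\text{ have weight }a,\text{ then }W\ge aK(1-48\eta).\tag{5}$$

We start with the adversary that always answers 1.

**Lemma 11.** *(a) For every finite $\alpha$, we have $Q(n,k,\alpha)\ge n-k$.*

*(b) For $\alpha<2$, we have $Q(n,k,\alpha)\ge(2-\alpha)\binom{n-k}2$.*

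*(c) For fixed $k$, $r<k$, and $\alpha<\beta_{r+1}$, we have $Q(n,k,\alpha)\ge(1-o(1))n^2/(2r)$.*

*Proof.* If $q<n-k$, the graph of queried pairs has more than $k$ components, so $T$ misses one. Give the edges leaving that component a common, arbitrarily large weight, and all other edges weight 1. This proves (a).

For (b) and (c), give weight 2 to the unqueried pairs in $U$ and weight 1 to all other pairs. Then $w(T)=K$ and $W/K\ge2-q/\binom{n-k}2$, which proves (b).

If $\alpha<\beta_{r+1}$, the unqueried pairs in $U$ cannot contain the balanced complete $(r+1)$-partite graph on $k$ vertices. The Erdős–Stone theorem gives (c). □

Each remaining adversary has an integer threshold $\Delta$. A vertex becomes a *hub* immediately after its $\Delta$th query, so there are at most $2q/\Delta$ hubs. Call two vertices *$i$-neighbors* if their pair was queried and the answer was $i$.

**Lemma 12.** *For fixed $\alpha<4$, we have $Q(n,k,\alpha)=\Omega(kn)$.*

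*Proof.* Choose $\eta>0$ with $4(1-48\eta)/(1+8\eta)>\alpha$. If $k<1/\eta$, use Lemma 11(a). Otherwise, suppose $q\le\eta^2kn$ and put $\Delta=\lceil\eta k\rceil\le2\eta k$. Answer 1 if both endpoints are hubs, and 2 otherwise. There are at most $2\eta n$ hubs.

Let $Z$ be the set of vertices in $U$ that never become hubs. Give an unqueried pair weight 4, 2, or 1 according as two, one, or none of its endpoints lie in $Z$. All edges meeting $Z$ have weight at least 2, and only edges inside $Z$ exceed 2. The triangle inequality follows.

Each edge of weight 2 in $T$ is among the first $\Delta$ queries at one of its endpoints. Hence $w(T)\le K+k\Delta\le(1+8\eta)K$, using $k^2\le4K$. All but at most $q+2\eta n^2\le3\eta n^2$ pairs in $U$ have weight 4. By (5), $W>\alpha w(T)$. □

With fewer queries, the algorithm cannot inspect most pairs in its own output, and the adversary can force a larger ratio.

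**Lemma 13.** *For fixed $\alpha<5$, we have $Q(n,k,\alpha)=\Omega(\min\{k^2,n\sqrt k\})$.*

*Proof.* Choose $\eta>0$ with $5(1-48\eta)/(1+24\eta)>\alpha$, and suppose $q\le\eta\min\{k^2,n\sqrt k\}$. Put $\Delta=\lceil n/\sqrt k\rceil$. Answer 2 if neither endpoint is a hub, and 3 otherwise.

There are at most $2\eta k$ hubs. Each vertex has at most $\Delta$ 2-neighbors, so at most $q\Delta\le2\eta n^2$ pairs have a common 2-neighbor. Let $T'$ consist of the vertices of $T$ that never become hubs. Give an unqueried pair

- weight 1 if it lies in $T'$;
- weight 5 if it lies in $U$ and has no common 2-neighbor;
- weight 3 otherwise.

In a triangle with a side of weight 5, the other sides are at least 2 and are not both 2. In a triangle with a side of weight 3, the other sides are not both 1, because all weights inside $T'$ are at most 2. Thus we have a metric.

At most $3\eta k^2$ pairs in $T$ are queried or contain a hub, so $w(T)\le K+6\eta k^2\le(1+24\eta)K$. All but at most $3\eta n^2$ pairs in $U$ have weight 5. By (5), $W>\alpha w(T)$. □

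In Lemma 12, one query makes progress at both of its endpoints. To obtain the correct leading constant, we use an adversary that credits a query to at most one endpoint.

**Lemma 14.** *Let $0\le m\le k-1$, $0<\varepsilon<1$, and $n\ge700(k/\varepsilon)^4$. If $\alpha<\rho_m$, then*
$$Q(n,k,\alpha)>(1-\varepsilon)(m+1)n.$$

*Proof.* Suppose $q\le(1-\varepsilon)(m+1)n$. Put $\Delta=\lceil8k/\varepsilon\rceil$, so that $\Delta+1\le9k/\varepsilon$. A query between a current hub and a current non-hub $x$ is a *probe of $x$*. Answer 2 to the first $m$ probes of each vertex, and 1 to all other queries.

*The output is light.* Order the vertices by the time they become hubs, with the remaining vertices last and ties broken arbitrarily. Every vertex has at most $m$ earlier 2-neighbors. The number of answers 2 inside $T$ is therefore at most
$$\sum_{i=0}^{k-1}\min\{i,m\}=K-\binom{k-m}2.$$
Give weight 1 to the unqueried pairs in $T$. Then $w(T)\le2K-\binom{k-m}2$.

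*Some vertices remain far apart.* Call a vertex a *candidate* if it never becomes a hub and has at most $m$ probes. At most $(1-\varepsilon)n$ vertices have more than $m$ probes, and at most $\varepsilon n/4$ are hubs. So there are at least $3\varepsilon n/4$ candidates.

Let $P(v)$ consist of $v$ and its candidate 1-neighbors. A candidate can become a 1-neighbor of $v$ only while $v$ is not a hub, so $|P(v)|\le\Delta+1$. Discard the candidates in $\bigcup_{v\in T}P(v)$. This removes at most $9k^2/\varepsilon\le\varepsilon n/4$ of them, leaving at least $\varepsilon n/2$.

Two candidates *conflict* if they are joined by a path of queried edges of total weight at most 3. Such a path contains an edge $\{u,v\}$ with one candidate in $P(u)$ and the other in $P(v)$. Thus there are at most $q(\Delta+1)^2\le81k^3n/\varepsilon^2$ conflicts. By Turán's theorem, the remaining candidates contain a conflict-free set of size at least
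$$\frac{(\varepsilon n/2)^2}{163k^3n/\varepsilon^2}=\frac{\varepsilon^4n}{652k^3}\ge k.$$
Let $X$ be a $k$-subset of it.

*The answers extend to a metric.* Give weight 4 to the pairs in $X$. Give weight 3 to $\{x,z\}$ whenever $x\in X$ and $z$ is a 1-neighbor of a different vertex of $X$. Since $X$ is conflict-free, these two classes of pairs are disjoint and unqueried. Since $X\cap T=\emptyset$, none lies inside $T$. Give all remaining pairs weight 2.

Only triangles with a side of weight 4 or 3 need checking. Every edge of weight 1 at $X$ was queried. So for distinct $x,x'\in X$ and a third vertex $z$, either both distances to $z$ are at least 2, or they are 1 and 3.

Now let $w(x,z)=3$, where $z$ is a 1-neighbor of $x'\in X\setminus\{x\}$. A violation requires $w(x,y)=w(y,z)=1$ for some $y$. Then $y$ is a 1-neighbor of $x$, so $y\notin T$ by the discarding step. Hence $\{y,z\}$ was also queried, and the path $x,y,z,x'$ is a conflict, which is impossible.

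We have a metric with $W\ge4K\ge\rho_mw(T)$, contradicting $\alpha<\rho_m$. □

We can now combine the bounds.

*Proof of Theorem 1.* Since $\alpha_d\le2$, Lemma 12 with $\alpha=2$ gives $\Omega(kn)$. Also,
$$\frac{d-1}{k-1}\le2-\alpha_d\le\frac{2(d-1)}{k-1},$$
so Lemma 11(b) gives $\Omega((d-1)n^2/k)$.

For the upper bound, use Greedy if $d=1$. If $d\ge2$ and $k<4d$, query everything. Otherwise, run Block Search with $r=\lfloor k/(4d)\rfloor$ and $\lambda=1$, making at most $4dn^2/k+3kn$ queries. Convexity gives $K-t_r(k)\ge\frac k2(k/r-1)$, whence
$$2-\beta_r\ge\frac{4d-1}{k-1}\ge2(2-\alpha_d).$$
By Lemma 6 and $e^{-1}<1/2$,
$$w(T)\ge\frac12\left(\frac1{\beta_r}+\frac12\right)W\ge\frac{2W}{\beta_r+2}\ge\frac W{\alpha_d}.\qquad\square$$

*Proof of Theorem 2.* The lower bounds are Lemmas 11–13. For $\alpha<2$, query everything, and for $2\le\alpha<4$, use Greedy. For $\alpha\ge4$, Pivot Matching gives $O(n\sqrt k)$ by Lemma 9.

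For $\alpha>4$, we may assume that $k$ exceeds any given constant depending on $\alpha$, since otherwise Greedy makes $O(n)$ queries. Lemma 8, with $m=0$ and a large constant $L$, then gives $O(n+k^2)$.

For $\alpha>5$ and even $k$, apply Lemma 10 with a large constant $b$. For odd $k$, select $k-1$ vertices in this way and add any other vertex. By averaging, the optimum for $k-1$ is at least $(1-2/k)W$, so this suffices for large $k$. □

*Proof of Theorem 3.* For (a), use Greedy and apply Lemma 14 with $m=k-2$, noting that $\rho_{k-2}>2$.

For (b), let $\delta=1-\sqrt{2-4/\alpha}$. If $m/k\to x\in[0,1]$, then $\rho_m\to4/(2-(1-x)^2)$. This function is strictly decreasing and equals $\alpha$ at $x=\delta$. For each small fixed $\varepsilon>0$, Lemma 14 with $m=\lfloor(\delta-\varepsilon)k\rfloor$ eventually gives $Q\ge(1-\varepsilon)(\delta-\varepsilon)kn$.

If $\alpha=2$, Greedy gives the matching upper bound. Otherwise, use Lemma 8 with $m=\lceil(\delta+\varepsilon)k\rceil$ and a sufficiently large constant $L$. For large $k$, this achieves ratio $\alpha$ with $(\delta+\varepsilon+o(1))kn$ queries. Let $\varepsilon\to0$.

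For (c), combine Lemma 11(c) with Lemma 6 for a sufficiently large constant $\lambda$. □

## 6 Discussion

Each query takes at least one step. Thus, for deterministic algorithms on general metrics with $k\le n/2$, the $O(kn)$ running time in [4] is optimal, even if the ratio is relaxed to any constant below 4. In contrast, the ratio of $d$-Greedy Augment can be obtained from a vanishing fraction of the distances whenever $d=o(k)$ and $k=o(n)$.

We have not determined the complexity at ratio exactly 4 for all $k$, the complexity at ratio exactly 5, or the logarithmic factors above 5. Block Search, Median Search, and the construction of the sets for Slot Search use exhaustive computation, so matching time bounds remain open. Finally, our adversaries rely on determinism. It would be interesting to determine how many queries a randomized algorithm needs to achieve ratio exactly 2.
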